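# An Entropy Threshold for Root-$n$ Evaluation of Nearby Policies under Nonlinear Cumulative Carryover

Claude

*Autonomous unpublished manuscript*

## Abstract

In mobile health (mHealth), treatment effects accumulate and wear off. The cumulative marginal mean model describes this by a geometrically discounted sum that enters the mean outcome linearly. We ask whether the discounted sum alone, with an unknown Lipschitz dose–response curve, permits root-$n$ estimation of the mean outcome under a new treatment policy. We assume bounded outcomes, exogenous covariates, known and smoothly distributed dose potencies, and a horizon much longer than $\log n$. Policies have fading memory and probabilities bounded away from zero and one.

The answer depends on whether the entropy rate of treatment assignment exceeds the decay rate of the carryover. If it does, every policy in a fixed neighborhood of the observed one can be evaluated at the root-$n$ rate, with constants free of the horizon. If the entropy rate is smaller, the minimax rate is polynomially slower for every policy whose probabilities stay a fixed distance from the observed ones, however small that distance is. Under fair-coin randomization with one discount factor, the threshold is a half-life of one decision interval. Under further conditions, we also treat estimated propensity scores and an unknown discount factor, and we find the exact minimax exponent below the threshold. For constant potencies and constant probabilities, the same threshold separates root-$n$ from slower rates outside a zero-dimensional set of discount factors, and this set is not empty.

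## 1 Introduction

A patient in an mHealth study may face hundreds of treatment decisions, and the outcome at a given time reflects many of them. Guo et al. (2025) introduced the cumulative marginal mean (CUMM) model for this setting. Each treatment contributes an amount that depends on current effect modifiers, and the contribution shrinks by a factor $\gamma$ at every later time. They estimate the instantaneous effects by double machine learning (DML), and they name as an extension the study of treatment schedules other than the observed one.

In the CUMM model, such questions can be answered by adding up effects, because the mean is linear in the accumulated exposure. Linearity is a strong assumption, since drug responses saturate and users habituate to prompts. The discounted sum is easier to defend. It describes first-order drug elimination, and it is the "dosage" variable of the HeartSteps algorithm (Liao et al., 2020). It is therefore important to know how much the sum provides when the dose–response curve is left unspecified.

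Existing theory does not settle this. Excursion effects (Boruvka et al., 2018) concern brief departures from the observed policy, and Lai and Wager (2026) study infinitesimal departures. For a sustained change, such as an incremental intervention (Kennedy, 2019), ordinary weights have variance exponential in the horizon. Under mixing and policy overlap alone, the minimax rate is polynomially slower than parametric (Hu and Wager, 2023). Markov methods recover the parametric rate (Liu et al., 2018; Liao et al., 2021, 2022; Kallus and Uehara, 2022), but they rely on overlap between the state distributions under the two policies, usually a bounded density ratio. The closest work is Mehrabi and Wager (2024), who replace boundedness by an assumed tail bound. When the state is a dosage variable, the ratio is unbounded even for two constant policies (Section 5), and it may not exist at all.

In this paper, we derive overlap, or its failure, from the design. Let $H$ be the entropy rate of treatment given the covariates, and let $\Lambda=\log(1/\gamma)$. Under the conditions of Sections 2 and 4, which include exogenous covariates and smoothly distributed potencies, $H>\Lambda$ gives root-$n$ estimation on a fixed neighborhood of the observed policy. When $H<\Lambda$, no estimator attains that rate for any policy that differs from the observed one by a fixed margin. Longer carryover can thus make the problem easier.

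Comparing entropy with a contraction rate is a classical idea in the theory of Bernoulli convolutions, where it decides absolute continuity with respect to Lebesgue measure (Solomyak, 1995; Shmerkin, 2014). Randomly perturbed systems were treated by Peres et al. (2006) and Jordan et al. (2007). Our Lemma 2 follows their approach, together with the smoothness estimates of Peres and Schlag (2000) and Bárány et al. (2022). Absolute continuity alone gives no variance bound. What we add is control of the likelihood ratio between two policies, uniformly in the horizon, and the resulting minimax dichotomy.

Section 2 sets out the model, and Section 3 constructs the estimators. Section 4 states the main theorems, and Section 5 specializes to micro-randomized designs. Section 6 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Model

We observe $n$ independent and identically distributed subjects at times $t=1,\dots,T$ and suppress the subject index. Let $A\in\{0,1\}^T$ be the treatment sequence, $Y\in[-1,1]$ the outcome at time $T$, and $Y(a)$ the potential outcome. The exogenous covariates are $X=(V,B_1,\dots,B_T)$. Here $B_t\in[-1,1]$ is the potency that a treatment at time $t$ would have, and $V$ collects all other baseline and time-varying covariates.

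Define the exposure
$$D(a)=\sum_{t=1}^T a_tB_t\,\Gamma^{T-t}v\in\mathbb R^m ,\qquad D=D(A). \tag{1}$$
The $m\times m$ matrix $\Gamma$ has eigenvalues $\gamma_1,\dots,\gamma_m\in(0,1)$, and $v,\Gamma v,\dots,\Gamma^{m-1}v$ are linearly independent. The *decay rate* is
$$\Lambda=\sum_{i=1}^m\log(1/\gamma_i).$$
The leading case is $m=1$, $\Gamma=\gamma$ and $v=1$. Larger $m$ allows several compartments, such as a short and a long duration of response. We assume that
$$E\{Y(a)\mid X\}=f\{X,D(a)\},\qquad |f|\le 1,\quad |f(x,y)-f(x,y')|\le |y-y'|. \tag{2}$$
The dependence of $f$ on $X$ is unrestricted. The CUMM mean has this form, with $B_t=\beta_t^\top\widetilde X_t$ and $f$ additive and linear in $D$.

A policy $p$ specifies treatment probabilities $p_t(x,a_1,\dots,a_{t-1})$. Fix $\epsilon>0$, $K<\infty$ and $\rho\in(\max_i\gamma_i,1)$. Let $\mathcal P$ be the class of policies with $\epsilon\le p_t\le1-\epsilon$ and
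$$|p_t(V,b,a)-p_t(V,b',a')|\le K\sum_{s\le t}\rho^{t-s}|b_s-b'_s|+K\sum_{s<t}\rho^{t-s}|a_s-a'_s|. \tag{3}$$
This allows a policy to react to the accumulated exposure. Write $\|p-q\|=\sup|p_t-q_t|$.

**Condition 1.**

(a) *Consistency:* $Y=Y(A)$.

(b) *Ignorability:* $A\perp Y(a)\mid X$ for every $a$.

(c) *Regular assignment:* $P(A_t=1\mid X,A_1,\dots,A_{t-1})=\pi_t$ for some $\pi\in\mathcal P$.

Condition 1 permits time-varying confounding by exogenous variables. Unlike Guo et al. (2025), we do not allow confounders that are affected by earlier treatment, apart from functions of $X$ and the treatment history.

Let $\mu_p(a)$ be the probability of the sequence $a$ under $p$, given $X$. Let $P_p$ and $E_p$ refer to the resulting law of $(X,A)$. For a known target policy $q\in\mathcal P$, the parameter of interest is
$$\theta(q)=E_q f(X,D).$$

## 3 Estimation and Inference

We weight by the distribution of the exposure. Some smoothing is needed, because with continuous potencies the $2^T$ exposures are distinct, and the unsmoothed ratio is the ordinary product weight. Let $\xi$ be an independent random vector with density $\phi(u)\propto e^{-|u|}$ on $\mathbb R^m$, and put $\phi_r(u)=r^{-m}\phi(u/r)$. Under $p$, the density of $D+r\xi$ given $X$ is
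$$g_{p,r}(y)=\sum_a\mu_p(a)\,\phi_r\{y-D(a)\}.$$
Define
$$W=\frac{g_{q,r}(D+r\xi)}{g_{\pi,r}(D+r\xi)}. \tag{4}$$
All estimators use $r=1/n$ and one draw of $\xi$ per subject. When $\pi$ is known, we take $\widetilde\theta=\mathbb P_n(WY)$, where $\mathbb P_n$ is the empirical measure. Otherwise we cross-fit, as in Chernozhukov et al. (2018).

*Step 1.* Split the subjects into two halves. On each half, obtain $\widehat\pi\in\mathcal P$ and an estimate $\widehat f$ obeying the bounds in (2).

*Step 2.* On the other half, compute $\widehat W$ from (4) with $\widehat\pi$ in place of $\pi$, and form
$$\widehat S=\widehat W\{Y-\widehat f(X,D)\}+E_q\{\widehat f(X,D)\mid X\}.$$
Let $\widehat\theta$ and $\widehat\sigma^2$ be the sample mean and variance of these $n$ scores. Write $S$ for the score at the true $\pi$ and $f$.

**Proposition 1.** *Under (2) and Condition 1, every bounded $e(x,y)$ that is $L$-Lipschitz in $y$ satisfies*
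$$|E\{We(X,D)\}-E_q\,e(X,D)|\le CLr\|W\|_2 ,$$
*where $C$ depends only on $m$. Consequently, given the training half,*
$$|E\widehat S-\theta(q)|\le\|\widehat W-W\|_2\,\|\widehat f-f\|_2+2Cr\|W\|_2 .$$

Norms of random variables are taken under the observed law. The main task is now to decide whether $\|W\|_2$ stays bounded as $T\to\infty$ and $r\to0$.

**Remark 1.** Suppose that $m=1$ and that $\gamma\in[\gamma_-,\gamma_+]$ is unknown. Take a grid on this interval with at most $n+1$ points and spacing at most $1/n$. For grid points $\gamma'$ and $\gamma''$, compute $W$ from the two-dimensional exposure with
$$\Gamma=\begin{pmatrix}\gamma'&0\\1&\gamma''\end{pmatrix},\qquad v=\begin{pmatrix}1\\0\end{pmatrix},$$
and put $\widetilde\theta(\gamma',\gamma'')=\mathbb P_n\{\min(W,n^{1/4})Y\}$. Define
$$\check\theta=\min_{\gamma'}\max_{\gamma''}\widetilde\theta(\gamma',\gamma'').$$
The idea of combining estimators built for pairs of models comes from Cai and Low (2004) and Juditsky and Nemirovski (2020).

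**Remark 2.** We have $W\ge0$ and $EW=1$. If (2) holds only up to a uniform error $\varepsilon$, for example because the potencies are inexact, the bias of $\widetilde\theta$ therefore grows by at most $2\varepsilon$.

## 4 Asymptotic Theory

Throughout, $n\to\infty$ and $T/\log n\to\infty$, with no upper limit on $T$. The quantities $\Gamma,v,\epsilon,K,\rho$ are fixed. The letters $C$ and $c$ denote positive constants that do not depend on $n$, $T$ or $r$.

Let $\mathcal R_n(q)$ be the minimax mean squared error for $\theta(q)$, over all outcome distributions on $[-1,1]$ satisfying (2). The estimator may know $\pi$, $\Gamma$, $v$ and the law of $X$.

**Condition 2.** For every set $J$ of $m$ times, the conditional law of $(B_t)_{t\in J}$, given $V$ and the other potencies, has a $K$-Lipschitz density on $\mathbb R^m$.

Condition 2 requires treatment effects to be heterogeneous over time. It holds if each $B_t$ is a function of $V$ plus independent noise with a fixed, compactly supported Lipschitz density. Serial dependence in $V$ is arbitrary.

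Let $h(p)=-p\log p-(1-p)\log(1-p)$. Define the *lower entropy rate* $\underline H$ as the supremum of those $H$ for which there are $C,c$ with
$$P\Big\{\sum_{t\in I}h(\pi_t)<H|I|\Big\}\le Ce^{-c|I|}$$
for all $T$ and all intervals $I\subset\{1,\dots,T\}$. Define the *upper entropy rate* $\overline H$ as the infimum of those $H$ for which this bound holds with $>$ in place of $<$.

Both rates lie between the infimum and the supremum of $h(\pi_t)$. They equal the stationary mean of $h(\pi_t)$ when $\pi_t$ is a fixed function of an i.i.d. covariate or of a finite irreducible Markov chain.

**Theorem 1.** *Assume Conditions 1–2 and $\underline H>\Lambda$. There are $\delta_0\in(0,1/2)$ and $C,c$ such that, for all $0<\delta\le\delta_0$, all $q\in\mathcal P$ with $\|q-\pi\|\le\delta$, and all $r\in[\rho^{T/2},1]$,*
$$P(|\log W|>\delta y)\le C\delta^{-1}e^{-cy}\qquad(y>0),$$
$$\|W-1\|_8+\|W^{-1}-1\|_8\le C\delta\log(1/\delta).$$

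The radius $\delta_0$ does not shrink with $n$ or $T$. The policies may differ at all $T$ times, so their laws on treatment sequences can be nearly singular while their laws on exposures remain close. Our main result follows from this theorem and a converse.

**Theorem 2.** *Assume (2) and Conditions 1–2, and let $q\in\mathcal P$. The following hold for all large $n$.*

*(i) If $\underline H>\Lambda$ and $\|q-\pi\|\le\delta\le\delta_0$, then*
$$c\le n\mathcal R_n(q)\le1+C\delta^2\log^2(1/\delta)+C/n,$$
*and $\widetilde\theta$ achieves the upper bound.*

*(ii) If $\overline H<\Lambda$ and $|q_t-\pi_t|\ge d$ everywhere for a fixed $d>0$, then there is $\kappa>0$ such that*
$$\mathcal R_n(q)\ge c\,n^{-1+\kappa}.$$

To see why $H$ and $\Lambda$ are compared, consider the last $k$ treatments. They follow one of about $e^{Hk}$ typical patterns, and each pattern confines the exposure to a cell of volume about $e^{-\Lambda k}$. When $H<\Lambda$, these cells are mostly disjoint, so the exposure reveals which policy was used. When $H>\Lambda$, many patterns share each cell and the distant past is hidden.

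**Remark 3.** Some restriction on $q$ in part (i) is necessary for every $\gamma$. Suppose that $m=1$, $v=1$, $B_t\ge1/2$, and that $\pi$ and $q$ are constants with $(1-q)^2>1-\pi$. Then $n\mathcal R_n(q)\to\infty$; see Appendix A.

For observational studies, put $\delta_n=\|\widehat\pi-\pi\|$ and $e_n=\|\widehat f-f\|_2$.

**Condition 3.** On each half, $\delta_n=o_p(1)$, $e_n=o_p(1)$ and $\delta_n\log(1/\delta_n)\,e_n=o_p(n^{-1/2})$. Also, $\liminf\operatorname{var}(S)>0$.

**Theorem 3.** *Under the assumptions of Theorem 2(i) and Condition 3,*
$$n^{1/2}\{\widehat\theta-\theta(q)\}/\widehat\sigma\xrightarrow{d}N(0,1),\qquad \widehat\sigma=O_p(1).$$

Thus $\widehat\theta\pm z_{1-\alpha/2}\,\widehat\sigma n^{-1/2}$ is an asymptotically valid confidence interval. Condition 3 involves only the error of the one-step propensity score. It contains no factor of $T$ and no Donsker requirement.

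**Theorem 4.** *Let $m=1$, $v=1$ and $0<\gamma_-\le\gamma_+<\rho$, and let $\pi$ be known. Assume Condition 1, Condition 2 for sets of two times, and $\underline H>2\log(1/\gamma_-)$. There is $\delta_0>0$ such that, for $q\in\mathcal P$ with $\|q-\pi\|\le\delta_0$ and large $n$,*
$$E\{\check\theta-\theta(q)\}^2\le C\,\frac{\log n}{n},$$
*uniformly over $\gamma\in[\gamma_-,\gamma_+]$ and all outcome distributions satisfying (2).*

This bound does not require $\gamma$ to be identified. In particular, it covers weak and null treatment effects.

## 5 Application to Micro-Randomized Designs

Let $m=1$ and $v=1$. Suppose first that $X$ consists of i.i.d. contexts $U_t=(V_t,B_t)$ with a fixed law, and that $\pi_t=\pi(U_t)$ and $q_t=q(U_t)$. Write $\pi(A_t\mid U_t)$ for the probability of the treatment received, and put $\ell_t=q(A_t\mid U_t)/\pi(A_t\mid U_t)$. If $q\ne\pi$ with positive probability, monotonicity of the two sides shows that
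$$E\ell_t^{\,\tau}=\gamma^{\tau-2}$$
has a unique solution $\tau\in(1,2)$.

**Theorem 5.** *In this setting, assume (2), Conditions 1–2, $q\in\mathcal P$ and*
$$-E\{\ell_t^{\,\tau}\log\pi(A_t\mid U_t)\}\big/E\ell_t^{\,\tau}\le\Lambda. \tag{5}$$
*Then $\mathcal R_n(q)=n^{-2(\tau-1)/\tau+o(1)}$.*

Inequality (5) holds for $q$ near $\pi$ when $Eh(\pi_t)<\Lambda$. It holds for every $q$ when $\gamma\le\pi_t\le1-\gamma$. The rate is attained by the partial-history weights of Hu and Wager (2023), with the history length chosen by a stopping rule. That estimator uses only the fact that old treatments have geometrically small influence. Under (5), knowing the form of the exposure therefore does not improve the exponent.

For a fair coin, Theorems 2 and 5 cover every $\gamma$, including the boundary. In this setting, root-$n$ estimation holds on a neighborhood of the design if and only if $\gamma>1/2$. For example, $\gamma=0.3$ and $q=0.8$ give $\tau\approx1.81$ and a risk exponent of about $0.89$.

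We next consider the dosage variable, for which $B_t\equiv1$ and Condition 2 fails. Let $\pi$ and $q$ be constants. The limiting exposure law $\nu_p$ is that of $\sum_{j\ge0}\gamma^j\zeta_j$, with $\zeta_j$ i.i.d. Bernoulli$(p)$. It satisfies
$$\nu_p[0,\gamma^k)=(1-p)^k\,\nu_p[0,1),$$
and there is a similar identity at the upper endpoint. Hence $\nu_q$ has no bounded density with respect to $\nu_\pi$ when $q\ne\pi$.

**Theorem 6.** *Assume (2) and Condition 1, with $B_t\equiv1$ and constants $\pi,q\in(0,1)$. There is a set $\mathcal E\subset(0,1)$ of Hausdorff dimension zero, not depending on $\pi$ or $q$, with the following properties.*

*(i) If $\gamma\notin\mathcal E$ and $h(\pi)>\Lambda$, then $\mathcal R_n(q)\asymp n^{-1}$ for all $q$ sufficiently close to $\pi$.*

*(ii) If $\gamma\notin\mathcal E$, $h(\pi)<\Lambda$ and $q\notin\{\pi,1-\pi\}$, then $n\mathcal R_n(q)\to\infty$.*

*(iii) If $\gamma=(\sqrt5-1)/2$ and $q\notin\{\pi,1-\pi\}$, then $\mathcal R_n(q)\ge cn^{-1+\kappa}$ for some $\kappa>0$ and all large $n$.*

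The value in (iii) exceeds $1/2$, so it must belong to $\mathcal E$. Effect heterogeneity thus has a real role in Theorem 2: it removes such arithmetic exceptions.

## 6 Discussion

We have identified a threshold at which a discounted exposure, without a linear dose–response curve, starts to support root-$n$ evaluation of sustained nearby policies. The criterion can be checked before a trial begins. It compares the randomness introduced at each decision with the rate at which the treatment wears off.

Several questions remain open. We do not determine the largest set of policies with root-$n$ rate, and our $\delta_0$ may be small. The case $\underline H\le\Lambda\le\overline H$ is settled only where Theorem 5 applies. We do not know whether the factor two or the logarithm in Theorem 4 is necessary. Confounders affected by treatment, and confidence intervals that account for estimated potencies, require further work. Finally, we have not studied the computation or finite-sample behavior of the weights.

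# Supplementary Materials

## Appendix A

This appendix proves the results of Sections 3 and 4. The *$k$-cylinder* of $a$ is the set of sequences that share its last $k$ entries. For a weight $\omega$ on sequences, $\omega[a]_k$ denotes the total weight of this cylinder. We write $p_t(a_t)$ for the probability of $a_t$ given $X$ and the earlier entries of $a$.

**Proof of Proposition 1.** By (4), $E\{We(X,D+r\xi)\}=E_q\,e(X,D+r\xi)$. Removing $r\xi$ from the argument of $e$ on both sides costs at most $Lr\{E(W|\xi|)+E|\xi|\}\le CLr\|W\|_2$.

Now let $e=f-\widehat f$. Then
$$\widehat S-S=(\widehat W-W)(Y-\widehat f)+We-E_q(e\mid X). \tag{S.1}$$
Since $E(Y\mid X,A,\xi)=f$, we have $ES=\theta(q)$, and the first term of (S.1) has mean $E\{(\widehat W-W)e\}$. The Cauchy–Schwarz inequality completes the proof. $\square$

**Bounded distortion.** For histories of length $s$, put $\|a-a'\|_s=\sum_{u\le s}\rho^{s-u}|a_u-a'_u|$, which is at most $(1-\rho)^{-1}$. For $p\in\mathcal P$, summing (3) over time and using $\epsilon\le p_t\le1-\epsilon$ gives two facts.

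* **(D1)** The log probability of any continuation of a history of length $s$ is $C$-Lipschitz in that history for $\|\cdot\|_s$. In particular, $\mu_p[a]_k$ is within a constant factor of $\prod_{t>T-k}p_t(a_t)$.
* **(D2)** Both $\log\mu_p(a)$ and $\log\mu_p[a]_k$ are $C$-Lipschitz in each $B_t$. They change by at most $C$ when one entry of $a$ is flipped.

**Lemma 1.** *Let $p,q\in\mathcal P$ and $\|p-q\|\le\delta$. For every value of $X$, all $k\le T$ and all $s\in(0,1]$,*
$$\Big|\log\frac{\mu_q[a]_k}{\mu_p[a]_k}\Big|\le C\delta(k+1),\qquad \Big|\log\frac{g_{q,s}(y)}{g_{p,s}(y)}\Big|\le C_1\delta\log(e/s).$$

*Proof.* Condition on $X$. We use the contraction argument of Doeblin and Fortet (1937). For a function $F$ of histories of length $t$, let $\Pi_{u,t}F$ be its conditional mean under $p$ given the first $u$ entries.

By (D1), the laws of the continuations of two histories are at total variation distance at most $\min(C_0\|a-a'\|_u,\,1-c_0)$, for some $C_0,c_0>0$. Writing osc for oscillation, we obtain
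$$\operatorname{Lip}\Pi_{u,t}F\le C_0\operatorname{osc}F+\rho^{t-u}\operatorname{Lip}F,$$
$$\operatorname{osc}\Pi_{u,t}F\le(1-c_0)\operatorname{osc}F+C\rho^{t-u}\operatorname{Lip}F .$$
The seminorm $\operatorname{osc}+\{c_0/(2C_0)\}\operatorname{Lip}$ therefore contracts by the factor $1-c_0/2$ over blocks of a fixed large length. Hence $\operatorname{osc}\Pi_{u,t}F\le Ce^{-c(t-u)}\operatorname{Lip}F$. Replacing $p$ by $q$ at times $1,2,\dots,t$ in turn gives
$$|E_qF-E_pF|\le\delta\sum_{u=1}^t\operatorname{osc}\Pi_{u,t}F\le C\delta\operatorname{Lip}F .$$

Suppose that $G\ge0$ satisfies $G(a)\le e^{C\|a-a'\|_{T-k}}G(a')$ within each $k$-cylinder, and put $F=\Pi_{T-k,T}G$. By (D1), $F(a)\le e^{C\|a-a'\|_{T-k}}F(a')$, so $\operatorname{Lip}F\le CE_pF$. It follows that
$$E_qG\le(1+\delta/\epsilon)^kE_qF\le(1+\delta/\epsilon)^k(1+C\delta)E_pG .$$
The same bound holds with $p$ and $q$ exchanged.

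For the first claim, let $G$ be the indicator of a cylinder. For the second, let $G(a)=\phi_s\{y-D(a)\}$ and $k=\min(T,\lceil\log s/\log\rho\rceil)$. The hypothesis on $G$ holds because $|D(a)-D(a')|\le C\rho^k\|a-a'\|_{T-k}$ within a $k$-cylinder. $\square$

**Pairs of sequences.** Call $T-t$ the lag of time $t$. Let $j(a,a')$ be the $m$th smallest lag at which $a$ and $a'$ disagree, and set $j(a,a')=T$ if they disagree fewer than $m$ times. If $j(a,a')\ge j$, there are at most $m-1$ disagreements among the last $j$ entries. By (D2),
$$\sum_{a':\,j(a,a')\ge j}\mu_p(a')\le C(j+1)^{m-1}\mu_p[a]_j\qquad(0\le j\le T). \tag{S.2}$$

Suppose that $j=j(a,a')<T$. Let $j_1<\dots<j_m=j$ be the smallest disagreement lags, and let $J$ be the corresponding times. Then
$$D(a)-D(a')=MB_J+y_0,\qquad|\det M|\ge ce^{-\Lambda j},\qquad\|M^{-1}\|\le Ce^{\Lambda j}, \tag{S.3}$$
where $M$ has columns $\pm\Gamma^{j_i}v$ and $y_0$ does not involve $B_J$.

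To check the bounds, put $\lambda_i=j_{m+1-i}-(m-i)$. The bialternant formula for the Schur polynomial $s_\lambda$ gives
$$|\det M|=s_\lambda(\gamma_1,\dots,\gamma_m)\,|\det(v,\Gamma v,\dots,\Gamma^{m-1}v)| .$$
This follows by diagonalization when the eigenvalues are distinct, and by continuity in general. The polynomial $s_\lambda$ has nonnegative coefficients and contains the monomial $\prod_i\gamma_i^{\lambda_i}\ge e^{-\Lambda j}$. The bound on $M^{-1}$ follows because the entries of $M$ are bounded.

**Lemma 2.** *Assume Conditions 1–2 and $\underline H>\Lambda$. There are $\delta_1,\sigma,C>0$ such that, for all $q\in\mathcal P$ with $\|q-\pi\|\le\delta_1$,*
$$E\int|g_{q,r}(y)-g_{q,s}(y)|\,dy\le Cs^{\sigma}\qquad(\rho^{T/2}\le r\le s\le1). \tag{S.4}$$

*Proof.* **Step 1: removal of atypical sequences.** Choose $\alpha\in(0,1]$ and $H_1,H_2$ with $(1+\alpha)\Lambda<H_1<H_2<\underline H$. Under $\pi$, the variables $-\log\pi_t(A_t)-h(\pi_t)$ are bounded martingale differences. Azuma's inequality, (D1) and the definition of $\underline H$ give
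$$P_\pi(\mu_\pi[A]_k>e^{-H_2k})\le Ce^{-ck}.$$
Given $X$, this event is a union of $k$-cylinders. For small $\delta_1$, Lemma 1 therefore yields
$$P_q(\mu_q[A]_k>e^{-H_1k})\le P_q(\mu_\pi[A]_k>e^{-H_2k})\le Ce^{-ck/2}.$$
Define
$$\Sigma(a)=\sum_{k=0}^T(k+1)^{m-1}e^{(1+\alpha)\Lambda k}\mu_q[a]_k .$$
If $\mu_q[a]_k\le e^{-H_1k}$ for all $k>l$, then $\Sigma(a)\le Ce^{H_1l}$. A union bound over $k>l$ gives $P_q\{\Sigma(A)>z\}\le Cz^{-c}$ for $z\ge1$.

Put $\mu^*(a)=\mu_q(a)\min\{1,z/\Sigma(a)\}$. By (D2), $\log\mu^*(a)$ is $C$-Lipschitz in each $B_t$, uniformly in $z$.

**Step 2: a second moment.** Let $\psi=\phi_r-\phi_s$, $\Psi=\psi*\psi$ and $g^*(y)=\sum_a\mu^*(a)\psi\{y-D(a)\}$. Then
$$\int (g^*)^2=\sum_{a,a'}\mu^*(a)\mu^*(a')\Psi\{D(a)-D(a')\}.$$
Also, $\int\Psi=0$, $\int|y|^\alpha|\Psi(y)|\,dy\le Cs^\alpha$ and $|\Psi|\le Cr^{-m}$. With $j=j(a,a')$, we claim that
$$\big|E[\mu^*(a)\mu^*(a')\Psi\{D(a)-D(a')\}]\big|\le Cs^\alpha e^{(1+\alpha)\Lambda j}\,E\{\mu^*(a)\mu^*(a')\}. \tag{S.5}$$
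If $j=T$, the claim holds because $\rho^m\ge e^{-\Lambda}$ implies $r^{-m}\le s^\alpha r^{-m(1+\alpha)}\le s^\alpha e^{(1+\alpha)\Lambda T}$.

If $j<T$, condition on $V$ and the potencies outside $J$. Let $G(b)$ be the product of $\mu^*(a)\mu^*(a')$ and the conditional density of $B_J$, evaluated at $B_J=b$. The first factor is log-Lipschitz on $[-1,1]^m$. The second is Lipschitz and vanishes outside that cube. Hence the supremum, the Lipschitz constant and the $\alpha$-Hölder constant of $G$ on $\mathbb R^m$ are all at most $C\int G$. Since $\int\Psi=0$,
$$\int G(b)\Psi(Mb+y_0)\,db=\frac1{|\det M|}\int\big[G\{M^{-1}(y-y_0)\}-G(-M^{-1}y_0)\big]\Psi(y)\,dy .$$
By (S.3), its absolute value is at most $Cs^\alpha e^{(1+\alpha)\Lambda j}\int G$. This proves (S.5).

Summing (S.5), and using $\mu^*\le\mu_q$ and (S.2), we obtain
$$E\int(g^*)^2\le Cs^\alpha E\sum_a\mu^*(a)\Sigma(a)\le Czs^\alpha .$$

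**Step 3: conclusion.** The exposures lie in a fixed ball, and $\int_{|y|>1}|\psi|\le Cs$. Hence $\int|g^*|\le C\{\int(g^*)^2\}^{1/2}+Cs$. The mass removed in Step 1 contributes at most $2P_q\{\Sigma(A)>z\}$. The left side of (S.4) is therefore at most $C\{(zs^\alpha)^{1/2}+s+z^{-c}\}$. Take $z=s^{-\alpha/2}$. $\square$

**Proof of Theorem 1.** We compare the two policies at a coarse scale $s$ by Lemma 1, and transfer the comparison to scale $r$ by Lemma 2.

It suffices to treat $y\ge2C_1$. Put $s=e^{1-y/(2C_1)}$ and $u=\delta y/2=C_1\delta\log(e/s)$. If $s<r$, Lemma 1 gives $|\log W|\le u$, and the probability in question is zero.

Suppose that $s\ge r$. Let $\mathsf P_s$ and $\mathsf Q_s$ be the laws of $(X,D+s\xi)$ under $\pi$ and $q$. Lemma 1 gives $e^{-u}\mathsf P_s\le\mathsf Q_s\le e^u\mathsf P_s$. By Lemma 2, replacing $s$ by $r$ changes any probability under either policy by at most $\varepsilon=Cs^\sigma$.

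On $F=\{g_{q,r}>e^{2u}g_{\pi,r}\}$, this gives
$$e^{2u}\mathsf P_r(F)\le\mathsf Q_r(F)\le e^u\mathsf P_r(F)+2e^u\varepsilon .$$
On $F'=\{g_{q,r}<e^{-2u}g_{\pi,r}\}$, it gives
$$\mathsf P_r(F')\le e^u\mathsf Q_r(F')+2e^u\varepsilon\le e^{-u}\mathsf P_r(F')+2e^u\varepsilon .$$
Therefore
$$P(|\log W|>\delta y)\le\frac{4e^{2u}\varepsilon}{e^u-1}\le C\delta^{-1}\exp\{\delta y-\sigma y/(2C_1)\}.$$
The tail bound follows for $\delta_0\le\min\{\delta_1,\sigma/(4C_1)\}$.

It implies that $|\log W|\le\delta\{C\log(1/\delta)+Z\}$ for a variable $Z\ge0$ with $P(Z>y)\le e^{-cy}$. The moment bound follows from $|W^{\pm1}-1|\le|\log W|\,e^{|\log W|}$, after decreasing $\delta_0$. $\square$

All our lower bounds compare $f=0$ with one function $f_1$ obeying (2), for $Y\in\{-1,1\}$. The Kullback–Leibler divergence per subject is at most $E_\pi f_1^2$. The two-point method (Tsybakov, 2009, Theorem 2.2) gives
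$$\mathcal R_n(q)\ge\tfrac1{16}(E_qf_1)^2\exp(-nE_\pi f_1^2). \tag{S.6}$$
The next lemma supplies the functions $f_1$.

**Lemma 3.** *Assume Condition 2, and let $p\in\mathcal P$ and $k\le T$. Let $\mathcal G=\mathcal G(X)$ be a union of $k$-cylinders. Let $\omega(a)>0$ be such that $\log\omega(a)$ is $C$-Lipschitz in each $B_t$ and*
$$e^{-\Lambda(k-j)}\mu_p[a]_j\le\omega[a]_k\qquad(a\in\mathcal G,\ 0\le j\le k). \tag{S.7}$$
*Define $\chi(X,y)=\max_{a\in\mathcal G}\,[1-|\Gamma^{-k}\{y-D(a)\}|]_+$, with $\chi=0$ if $\mathcal G$ is empty. Then*
$$E_p\chi(X,D)\le C(k+1)^m\,E\sum_a\omega(a).$$

*Proof.* Within a $k$-cylinder, $\Gamma^{-k}D(a)$ varies by at most a constant $C_2$. Let $I(a,a')$ indicate that $|\Gamma^{-k}\{D(a)-D(a')\}|\le C_2+1$. If $\chi\{X,D(a')\}>0$, then $I(\cdot,a')=1$ on a whole cylinder contained in $\mathcal G$. Writing $j=\min\{k,j(a,a')\}$ and using (S.7), we find
$$\chi\{X,D(a')\}\le\sum_{a\in\mathcal G}\frac{\omega(a)}{\omega[a]_k}I(a,a')\le\sum_a\frac{e^{\Lambda(k-j)}\omega(a)}{\mu_p[a]_j}I(a,a').$$
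Multiply by $\mu_p(a')$, sum over $a'$, and take expectations.

For a pair with $j<k$, condition on all covariates except $B_J$. By (S.3), the event $I=1$ confines $B_J$ to a set of volume at most $Ce^{-\Lambda(k-j)}$. The conditional density of $B_J$ is bounded, and $\omega(a)\mu_p(a')/\mu_p[a]_j$ varies with $B_J$ by a bounded factor. For a pair with $j=k$, use $I\le1$. We obtain
$$E_p\chi\le C\,E\sum_a\omega(a)\sum_{a'}\frac{\mu_p(a')}{\mu_p[a]_j}.$$
By (S.2), the inner sum is at most $C(k+1)^m$. $\square$

**Proof of Theorem 2.** (i) By Proposition 1 and Theorem 1, $\widetilde\theta$ has bias $O(1/n)$ and variance at most $EW^2/n=(1+\|W-1\|_2^2)/n$. For the lower bound, take $f_1\equiv n^{-1/2}$ in (S.6).

(ii) Choose $H_1\in(\overline H,\Lambda)$, and put $\kappa_0=\min(2d^2,\Lambda-H_1)$ and $\eta=\kappa_0/8$. We claim that, with $P_\pi$-probability at least $1-Ce^{-c_2k}$, simultaneously for all $j\le k$,
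$$\log\frac{\mu_q[A]_j}{\mu_\pi[A]_j}\le-2d^2j+\eta k+C,\qquad\log\frac{\mu_\pi[A]_j}{\mu_\pi[A]_k}\le H_1(k-j)+2\eta k+C .$$
By (D1), each left side is within a constant of a sum of bounded terms. Azuma's inequality and a union bound over $j$ replace each sum by the sum of its conditional means, with error at most $\eta k$.

In the first sum, each conditional mean is at most $-2d^2$, by Pinsker's inequality. In the second, the conditional means are $h(\pi_t)$ over an interval of length $k-j$. Their sum is at most $\eta k$ if $k-j\le\eta k$. Otherwise it is at most $H_1(k-j)$ outside an event of probability $Ce^{-c\eta k}$. This proves the claim.

Take $p=q$ and $\omega=e^{-\kappa_0k/2}\mu_\pi$, and let $\mathcal G$ be the set of all $a$ satisfying the inequalities in (S.7). For large $k$, the claim gives $P_\pi(A\notin\mathcal G)\le Ce^{-c_2k}$, and Lemma 3 gives $E_q\chi\le1/2$.

Put $\lambda=\log\|\Gamma^{-1}\|>0$ and $f_1=e^{-\lambda k}(1-\chi)$. This function obeys (2), and $f_1(X,D)=0$ when $A\in\mathcal G$. Thus
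$$E_qf_1\ge e^{-\lambda k}/2,\qquad E_\pi f_1^2\le Ce^{-(2\lambda+c_2)k}. \tag{S.8}$$
Choose $k=\lceil\log n/(2\lambda+c_2)\rceil$, which is at most $T$ for large $n$. Then (S.6) gives the result with $\kappa=c_2/(2\lambda+c_2)$. $\square$

**Proof of Remark 3.** Take $f_1=(\gamma^k/2-|D|)_+$. It vanishes unless the last $k$ treatments are zero, so $E_\pi f_1^2\le\gamma^{2k}(1-\pi)^k$. For a fixed large $l$, it is at least $\gamma^k/4$ when the last $k+l$ treatments are zero, so $E_qf_1\ge c\gamma^k(1-q)^k$. Choose $k$ with $n\asymp\gamma^{-2k}(1-\pi)^{-k}$. Then (S.6) gives $n\mathcal R_n(q)\ge c\{(1-q)^2/(1-\pi)\}^k\to\infty$. $\square$

**Proof of Theorem 3.** Condition on the training half, and work on the event $\delta_n\le\delta_0$. We have $\widehat W=W/W'$, where $W'$ is the weight (4) for the target policy $\widehat\pi$. Applying Theorem 1 to both $q$ and $\widehat\pi$ gives
$$\|\widehat W-W\|_4\le\|W\|_8\,\|1/W'-1\|_8\le C\delta_n\log(1/\delta_n).$$
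By Proposition 1 and Condition 3, $E(\widehat S-S)=o_p(n^{-1/2})$.

In (S.1), $\|We\|_2\le\|W\|_4\|e\|_4=o_p(1)$, because $|e|\le2$. Proposition 1 applied to $|e|$ gives
$$\|E_q(e\mid X)\|_2^2\le2E_q|e|\le C(e_n+r).$$
Hence $\|\widehat S-S\|_2=o_p(1)$. The Chebyshev and Markov inequalities, applied on each half, now give
$$\widehat\theta=\mathbb P_nS+o_p(n^{-1/2}),\qquad\mathbb P_n(\widehat S-S)^2=o_p(1).$$
The scores $S$ have mean $\theta(q)$ and bounded eighth moments. Lyapunov's theorem therefore applies, and $\widehat\sigma^2-\operatorname{var}(S)=o_p(1)$. $\square$

**Proof of Theorem 4.** For the pair $(\Gamma,v)$ of Remark 1, write $D=(D^{(1)},D^{(2)})$. The scalar exposures with discount factors $\gamma'$ and $\gamma''$ are $D^{(1)}$ and $D^{(1)}-(\gamma'-\gamma'')D^{(2)}$. Both are $\sqrt2$-Lipschitz functions of $D$.

Uniformly over the grid, $\det(v,\Gamma v)=1$ and $\|\Gamma^j\|\le C\rho^j$, and the decay rate is at most $2\log(1/\gamma_-)<\underline H$. The proof of Theorem 1 uses $(\Gamma,v)$ only through these bounds, so its constants are uniform as well.

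Let $\gamma^*$ be the grid point nearest to $\gamma$. The two corresponding exposures differ by at most $C/n$. By Proposition 1 and Remark 2, $\widetilde\theta(\gamma',\gamma'')$ has bias $O(1/n)$ whenever one of its arguments is $\gamma^*$. Here the truncation contributes at most $n^{-7/4}EW^8$.

Let $\Delta$ be the largest absolute error among these at most $2n+2$ estimators. Their summands have bounded variance and absolute value at most $n^{1/4}$. Bernstein's inequality and a union bound give $E\Delta^2\le C\log n/n$. Finally,
$$\theta(q)-\Delta\le\min_{\gamma'}\widetilde\theta(\gamma',\gamma^*)\le\check\theta\le\max_{\gamma''}\widetilde\theta(\gamma^*,\gamma'')\le\theta(q)+\Delta .\qquad\square$$

## Appendix B

This appendix proves the results of Section 5.

**Proof of Theorem 5.** Put
$$L_k=\prod_{t>T-k}\ell_t,\qquad Z_k=\gamma^{-k}L_k,\qquad N_k=\gamma^{2k}Z_k^\tau .$$
Reveal the pairs $(U_t,A_t)$ backward in time. By the definition of $\tau$, $N_k$ is a martingale with mean one under $P_\pi$. Moreover,
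$$L_k^2=N_kZ_k^{2-\tau},\qquad\gamma^kL_k=N_kZ_k^{1-\tau}. \tag{S.9}$$

**Step 1: upper bound.** Let $k^*$ be the first $k$ with $Z_k\ge n^{1/\tau}$, or $T$ if there is none. Consider the estimator $\mathbb P_n(L_{k^*}Y)$. Since $Z_{k^*}\le Cn^{1/\tau}$, (S.9) and optional stopping bound its variance by $Cn^{(2-\tau)/\tau-1}$.

Let $D^*$ be the part of $D$ contributed by the last $k^*$ times. The sequence $L_k$ remains a martingale conditionally on all of $X$, so $E\{(L_T-L_{k^*})f(X,D^*)\}=0$. Since $\theta(q)=E\{L_Tf(X,D)\}$, the absolute bias is at most
$$E\{(L_T+L_{k^*})|D-D^*|\}\le C\,E\{\gamma^{k^*}L_{k^*}1(k^*<T)\}\le Cn^{(1-\tau)/\tau}.$$
The mean squared error is thus $O(n^{-2(\tau-1)/\tau})$.

**Step 2: lower bound.** Let $\widetilde P$ have density $N_k$ with respect to $P_\pi$. Under $\widetilde P$, the last $k$ pairs are i.i.d. Put $d=\widetilde E\log\ell_T$ and $z=e^{(d+\Lambda)k}$. The number $d$ is the derivative at $\tau$ of the convex function $u\mapsto\log E\ell_T^u$, which vanishes at $0$ and $1$. Hence $d\ge0$.

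Fix a small $\eta>0$, and let $\mathcal G$ be the set of sequences with
$$|\log(Z_k/z)|\le\eta k,\qquad\mu_\pi[a]_j\le e^{\Lambda(k-j)+\eta k}\mu_\pi[a]_k\quad(0\le j\le k).$$
By (5) and Hoeffding's inequality, $\widetilde P(A\in\mathcal G)\to1$ as $k\to\infty$.

Condition (S.7) holds with $p=\pi$ and $\omega=e^{3\eta k}(Z_k/z)^\tau\mu_\pi$, and $E\sum_a\omega(a)=e^{3\eta k}\gamma^{-2k}z^{-\tau}$. The function $f_1=\gamma^k\chi$ obeys (2). For large $k$, Lemma 3 and (S.9) give
$$E_\pi f_1^2\le C(k+1)e^{3\eta k}z^{-\tau},\qquad E_qf_1\ge\widetilde E\{Z_k^{1-\tau}1(A\in\mathcal G)\}\ge\tfrac12e^{-\eta k}z^{1-\tau}.$$
Take the least $k$ with $z^\tau e^{-4\eta k}\ge n$. Then (S.6) gives $\mathcal R_n(q)\ge cn^{-2(\tau-1)/\tau-C\eta}$, where $C$ does not depend on $\eta$. Since $\eta$ is arbitrarily small, the result follows. $\square$

**Proof of Theorem 6.** We use three published results. Each holds for all $\gamma$ outside a set of Hausdorff dimension zero, simultaneously for all positive digit probabilities.

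* **(R1)** Consider the law of $\sum_{j\ge0}\lambda^j\zeta_j$ with i.i.d. digits $\zeta_j$, where $\lambda\in(0,1)$ and the finitely many digit values are real-analytic in $\gamma$. Suppose that distinct digit sequences define distinct functions of $\gamma$. If the digit entropy exceeds $\log(1/\lambda)$, the law has a density in $L^{1+\alpha}$ for some $\alpha>0$ (Shmerkin and Solomyak, 2016, Theorem A).
* **(R2)** The Fourier transform of $\nu_p$ is $O(|u|^{-\kappa})$ for some $\kappa>0$ (Shmerkin, 2014, Proposition 2.3, which goes back to Erdős and Kahane).
* **(R3)** The measure $\nu_p$ has exact dimension $\min\{1,h(p)/\Lambda\}$. The dimension formula is due to Hochman (2014), as stated in Shmerkin (2014, Theorem 3.1). Exactness is due to Feng and Hu (2009).

For $l\ge2$, write $\nu_p=\nu_p'*\nu_p''$, where $\nu''_p$ collects the lags divisible by $l$. This decomposition is taken from Shmerkin (2014). The measure $\nu'_p$ falls under (R1), with ratio $\gamma^l$, digits $\sum_{i=1}^{l-1}a_i\gamma^i$ and entropy $(l-1)h(p)$. The measure $\nu''_p$ falls under (R2), with ratio $\gamma^l$. Let $\mathcal E$ be the union of the resulting exceptional sets over all $l$, together with the exceptional set of (R3).

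(i) It suffices to prove (S.4) for constant $q$ near $\pi$, because the proofs of Theorems 1 and 2(i) use Condition 2 only through (S.4).

Choose $l$ with $(l-1)h(\pi)>l\Lambda$. Then $\nu'_\pi$ has a compactly supported density in $L^{1+\alpha}$, and we may take $\alpha\le1$. The quantity
$$|1-q+qe^{iu}|^2=1-4q(1-q)\sin^2(u/2) \tag{S.10}$$
decreases in $q(1-q)$. Thus (R2) holds for $\nu''_q$ uniformly over $q\in[\epsilon,1-\epsilon]$, and we may take $\kappa\le1$.

The Fourier transform of $\phi_s$ is $(1+s^2u^2)^{-1}$. Writing $\iota$ for the unit mass at zero, we therefore have, for $s/2\le r\le s\le1$,
$$\nu_q*(\phi_r-\phi_s)=(1-r^2/s^2)\,(\nu'_q*\phi_r)*\nu''_q*(\iota-\phi_s).$$
Convolution with $\nu''_q*(\iota-\phi_s)$ has norm at most $2$ on $L^1$ and at most $Cs^\kappa$ on $L^2$. By Riesz–Thorin interpolation, its norm on $L^{1+\alpha}$ is at most $Cs^{\kappa'}$ for some $\kappa'>0$.

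Apply Lemma 1 with zero potency at the lags divisible by $l$, and let $T\to\infty$. This gives
$$\nu'_q*\phi_r\le(e/r)^{C_1|q-\pi|}\,\nu'_\pi*\phi_r .$$
For $q$ near $\pi$, the $L^{1+\alpha}$ norm of $\nu_q*(\phi_r-\phi_s)$ is therefore at most $Cs^{\kappa'/2}$. Hölder's inequality on a fixed interval bounds its $L^1$ norm by $Cs^{\kappa'/2}+Cs$. Summing over dyadic scales extends this bound to all $r\le s$. Finally,
$$\int|g_{q,r}-\nu_q*\phi_r|\le C\gamma^T/r\le Cr\qquad(r\ge\rho^{T/2}),$$
and the same holds with $s$ in place of $r$. This proves (S.4).

(ii) By (R3), $\nu_\pi$ and $\nu_q$ have different exact dimensions, so they are mutually singular. For each $\eta>0$, there is therefore a Lipschitz function $\chi:\mathbb R\to[0,1]$ with $\int\chi\,d\nu_q>1/2$ and $\int\chi\,d\nu_\pi<\eta$. The same inequalities hold for the exposure laws at all large $T$. For large $n$, the function $f_1=(n\eta)^{-1/2}\chi$ obeys (2), and (S.6) gives $n\mathcal R_n(q)\ge1/(64e\eta)$. Let $\eta\to0$.

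(iii) We adapt the argument of Erdős (1939). Let $\varphi=1/\gamma$, and let $\mathbf e(\cdot)$ be the complex exponential of period one. For every $j\in\mathbb Z$, the number $\varphi^j$ is within $\gamma^{|j|}$ of an integer. Put
$$F_k(y)=\frac1k\sum_{l=1}^k\mathbf e(\varphi^ly),\qquad z(p)=\prod_{j\in\mathbb Z}\{1-p+p\,\mathbf e(\varphi^j)\}.$$
The product converges absolutely. Flipping one treatment changes $F_k(D)$ by at most $C/k$. For $l\le T$, we have $E_p\mathbf e(\varphi^lD)=z(p)+O(\gamma^l+\gamma^{T-l})$. Hence $E_pF_k(D)=z(p)+O(1/k)$ for $k\le T$.

Since $\varphi^j$ is irrational for $j\ne0$, no factor of $z(p)$ vanishes. By (S.10), $|z(p)|$ is strictly decreasing in $p(1-p)$. Thus $d=|z(q)-z(\pi)|>0$. Define
$$\chi=\min\big[1,\{3|F_k-z(\pi)|/d-1\}_+\big].$$
McDiarmid's inequality, applied to the real and imaginary parts of $F_k(D)$, gives $E_\pi\chi\le Ce^{-c_2k}$ and $E_q\chi\ge1/2$ for large $k$.

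The function $\chi$ is $C\varphi^k$-Lipschitz. Hence $f_1=c\gamma^k\chi$ obeys (2) for small $c$, and it satisfies (S.8), up to constants, with $\lambda=\Lambda$. The choice of $k$ made there completes the proof. $\square$
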